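\documentclass[aps,pre,amsmath,amssymb,onecolumn,nofootinbib,10pt]{revtex4-1}
\usepackage{amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corol}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newenvironment{ruled}{\par\medskip\noindent\rule{\linewidth}{0.5pt}\par\nobreak}{\par\nobreak\noindent\rule{\linewidth}{0.5pt}\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Transfer entropy as a real-time communication cost, with applications to jump and diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Transfer entropy is reported in nats per second, which suggests that it is the rate at which a source must communicate with a target in order to drive it. We examine this interpretation in continuous time. On a finite interval, we replace the coupling by a link that must reproduce the joint law exactly and without delay. Its cost is the entropy of its messages given unlimited shared randomness. For any target with c\`adl\`ag paths we prove a dichotomy: the least cost per copy of $n$ independent copies either converges to the full-history transfer entropy or is infinite for every $n$. For jump processes with a finite mean number of jumps, including spike trains, the limit always equals the transfer entropy, and a single copy needs only a logarithmic overhead per jump. In contrast, two diffusions with independent additive Wiener noises, and drifts with bounded continuous derivatives, have finite transfer entropy but infinite cost whenever the target's drift depends on the source. If a small latency $d$ is permitted, their cost is of exact order $\sqrt{\ln(1/d)}$. More generally, when the coupling is nondegenerate and the source's noise is a moving average whose kernel $k$ is nonnegative and monotone near the origin, the cost is finite exactly when $\int_0 k(r)^2\,dr/r$ converges.
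\end{abstract}
\maketitle

\section{Introduction}

Transfer entropy \cite{schreiber} measures how much the past of a source $Y$ improves the prediction of a target $X$ beyond what the target's own past allows. Spinney, Prokopenko and Lizier \cite{spl} formulated it in continuous time as the mean, $T$, of a functional of individual paths, the pathwise transfer entropy $\cT$. For a target that spikes at times $t_i\in[0,\tau]$ they obtained
\begin{equation}
\cT=\sum_i\ln\frac{\lambda_{x|y}(t_i)}{\lambda_x(t_i)}+\int_0^\tau\big(\lambda_x(t)-\lambda_{x|y}(t)\big)\,dt,
\label{eq:spl}
\end{equation}
where $\lambda_{x|y}$ and $\lambda_x$ are the spike rates with and without knowledge of the source. All information is in nats. Later work has related this quantity to its discretizations \cite{cooper}, estimated it from data \cite{shorten} and computed it in models \cite{das}.

Whether the resulting number counts anything that passes from source to target has been disputed \cite{james}. Information theory offers a direct test. Cut the coupling, place an encoder at the source and a decoder at the target, and require the system to behave exactly as before. How much must the encoder say?

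If the encoder sees the whole source path in advance, the answer is the mutual information, provided the two ends share randomness and many copies are treated together. This is the reverse Shannon theorem \cite{bennett}. A single copy costs only a logarithm and a constant more \cite{harsha,lielgamal}. In discrete time one may apply such results step by step, as is done for the rounds of a protocol in \cite{harsha}. The leading term is then the directed information \cite{massey}, and an overhead is paid at every step. A similar overhead per sample appears in zero-delay source coding \cite{derpich}. These bounds diverge as the time step shrinks, and so leave open whether a continuous time coupling can be reproduced in real time at any finite cost. The coding theorem of Weissman, Kim and Permuter \cite{wkp} concerns the opposite task of sending messages through a given continuous time channel.

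We show that the overhead can be charged to the occasions on which the encoder intervenes, however finely time is divided. From this we deduce that the cost per copy of a large population equals the transfer entropy whenever it is finite. For spike trains one intervention per spike suffices. For coupled Markov diffusions no link of finite cost exists, although their transfer entropy is finite. The transfer entropy of a jump process and that of a diffusion therefore differ in what they say about real-time communication.

Section~\ref{sec:cost} defines the cost and states the general results. We treat jump processes in Sect.~\ref{sec:jump}. In Sect.~\ref{sec:diff} we determine the cost for a class of diffusive targets, up to constants, at every latency. Section~\ref{sec:examples} gives examples. The longer proofs are in the appendices.

\section{Communication cost in continuous time}
\label{sec:cost}

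\subsection{Sources, targets and transfer entropy}

The target $X$ is a c\`adl\`ag process on $[0,\tau]$ with values in a Polish space, and $X^t$ denotes its restriction to $[0,t]$. The source is described by a random variable $S$ in a standard Borel space. It is revealed through a complete, right-continuous filtration $(\cS_t)$, with $\cS_t=\sigma(S)$ up to null sets for $t\ge\tau$. Our only assumption is that the target does not anticipate it:
\begin{equation}
X^t\ \text{and}\ S\ \text{are conditionally independent given}\ \cS_t .
\label{eq:causal}
\end{equation}
We write
\begin{equation}
\cT=\ln\frac{d\PP_{X|S}}{d\PP_X}(X),\qquad T=\E[\cT]=I(X;S),
\label{eq:te}
\end{equation}
with $T=\infty$ if the derivative does not exist.

If the source is autonomous, $S$ is its path $Y$. If the target feeds back on the source, we take $S$ to be the source's own driving noise, so that $Y_t$ is a function of $\cS_t$ and the target's past. Conditioning on this noise leaves the target's transition rates, or its drift, unchanged. The numerator in Eq.~(\ref{eq:te}) is then the causally conditioned likelihood $\PP_{X|\{Y\}}$ of \cite{spl}, evaluated along the realized source path. In both cases $\cT$ is the pathwise transfer entropy from $Y$ to $X$ with histories reaching back to time $0$, and for spike trains it is Eq.~(\ref{eq:spl}). With feedback, $T$ is in general smaller than $I(X;Y)$.

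\subsection{Real-time links}

The encoder observes $\cS_t$ at time $t$. It shares a random variable $U$ with the decoder, fixed before the experiment, which may be thought of as a codebook of possible target paths. The messages select among these paths as time advances.

\begin{ruled}
\begin{definition}
\label{def:link}
A \emph{link} is a standard Borel random variable $U$, defined jointly with $(X,S)$, such that
\begin{enumerate}
\item[(i)] $U$ is independent of $S$;
\item[(ii)] given $U$, the target takes countably many values $x_1(U),x_2(U),\dots$;
\item[(iii)] for almost every $u$, and all $i$ and $t$, the probability $\PP(X^t=x_i^t\,|\,U=u,S)$ is $\cS_t$-measurable.
\end{enumerate}
Its \emph{message length} is $L=-\ln\PP(X=x\,|\,U)|_{x=X}$, and its \emph{cost} is $\E[L]=H(X|U)$.

We denote by $C_n$ the infimum of the cost over links for $n$ independent copies of $(X,S)$, with $C_n=\infty$ if there is no link. The cost $C_n(d)$ at \emph{latency} $d$ is defined with $\cS_{t+d}$ in place of $\cS_t$.
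\end{definition}
\end{ruled}

By right continuity it suffices to check (iii) on a dense set of times. Any causal encoder and decoder that reproduce the law of $(X,S)$ through a discrete message record $\mathcal M$ define a link, and $H(\mathcal M|U)\ge H(X|U)$. Conversely, in a link the encoder need only report which branch of the codebook is taken. Thus $C_1$ is the least entropy of the traffic between the two ends. As is customary for causal codes \cite{neuhoff}, we count entropy and not transmitted symbols. Information carried by the timing of a message, or by silence, is therefore paid for.

\begin{ruled}
\begin{prop}
\label{prop:lower}
Every link of finite cost satisfies
\begin{equation}
\E\big[e^{-(L-\cT)}\big]\le1,\qquad \E[L]\ge T,\qquad \E|L-\cT|\le\E[L]-T+1 .
\end{equation}
\end{prop}
\end{ruled}

\begin{proof}
By independence, $T\le I(X,U;S)=I(X;S|U)\le\E[L]$. Put $\bar p_i=\PP(X=x_i|U)$. Bounding $\PP(X=x_i|U,S)$ by one gives
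\[
\E[e^{\cT-L}]\le\E\sum_i\bar p_i\,e^{\cT(x_i,S)}=\int e^{\cT}\,d(\PP_X\otimes\PP_S)=1 .
\]
The last claim follows from $|z|=-z+2z_+$ and $2z_+\le e^z$, with $z=\cT-L$.
\end{proof}

The first inequality has the form of an integral fluctuation relation, in keeping with the analogy drawn in \cite{spl} between $\cT$ and work or heat. The last shows that an efficient link has message length close to $\cT$ on individual realizations. Our main result states when efficient links exist.

\begin{ruled}
\begin{prop}
\label{prop:main}
For every pair satisfying Eq.~(\ref{eq:causal}), either $C_n=\infty$ for all $n$, or $C_1<\infty$ and
\begin{equation}
\lim_{n\to\infty}\frac{C_n}{n}=T .
\end{equation}
\end{prop}
\end{ruled}

The proof is in Appendix~\ref{app:main}. It needs no Markov property, stationarity or transition rates. A single link of finite cost, however wasteful, can be converted into links for populations that waste a vanishing amount per copy.

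\subsection{Removing the time discretization}

All our constructions rest on one bound. A \emph{grid} is a finite subset of $[0,\tau]$ containing $0$ and $\tau$. A \emph{script} on a grid $\pi$ is a finite sequence $R=(R_1,\dots,R_m)$ of random messages, sent at fixed times $t_1\le\dots\le t_m$ in $\pi$, such that
\begin{enumerate}
\item[(a)] $(R_1,\dots,R_i)$ and $S$ are conditionally independent given $\cS_{t_i}$;
\item[(b)] for each $t\in\pi$, the path $X^t$ is a function of the messages sent up to time $t$.
\end{enumerate}
A message is either a blank, $*$, or an element of a standard Borel space. It may be an entire path, so a script will usually have infinite entropy. Define
\begin{equation}
\Psi(I,N)=I+N\left[2\ln\left(1+\frac IN\right)+5\right],\qquad\Psi(I,0)=I .
\end{equation}
This function is continuous, concave, increasing in each argument and homogeneous of degree one.

\begin{ruled}
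\begin{prop}
\label{prop:script}
Let $I,N<\infty$. Suppose that every grid containing some fixed grid admits a script with $I(R;S)\le I$ and with at most $N$ nonblank messages in the mean. Then there is a link of cost at most $\Psi(I,N)$.
\end{prop}
\end{ruled}

The proof is in Appendix~\ref{app:script}. The number of grid points does not appear in the bound.

\begin{ruled}
\begin{remark}
\label{rem:binning}
At latency $d>0$ one can send the target in blocks of duration $d$. When $T<\infty$ this gives $C_1(d)\le T+O(\tau/d)$ as $d\to0$, which is what step-by-step use of \cite{lielgamal} provides. The next two sections replace the overhead $\tau/d$ by a constant for jump processes and by $\sqrt{\ln(1/d)}$ for Markov diffusions.
\end{remark}
\end{ruled}

\section{Jump processes and spike trains}
\label{sec:jump}

Let the paths of $X$ be step functions, and let $\bar N$ be their mean number of jumps, plus one if $X_0$ is random. For a spike train, represented by its counting process, $\bar N$ is the mean spike count. The source is arbitrary.

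\begin{ruled}
\begin{prop}
\label{prop:jump}
If $0<\bar N<\infty$, then
\begin{equation}
T\le C_1\le T+\bar N\left[2\ln\left(1+\frac{T}{\bar N}\right)+5\right]
\qquad\text{and}\qquad
\lim_{n\to\infty}\frac{C_n}{n}=T .
\end{equation}
\end{prop}
\end{ruled}

\begin{proof}
By Proposition~\ref{prop:lower} we may assume $T<\infty$. Send $X_0$ at time $0$ if it is random. At each later grid time, send the path since the previous grid time if it contains a jump, and a blank otherwise. This is a script by Eq.~(\ref{eq:causal}). It is equivalent to $X$, so $I(R;S)=T$, and it has at most $\bar N$ nonblank messages in the mean. Apply Propositions~\ref{prop:script} and \ref{prop:main}.
\end{proof}

The mean of Eq.~(\ref{eq:spl}) is therefore exactly the communication per neuron needed to drive a large population of independent copies in real time. For a single neuron, Proposition~\ref{prop:lower} gives the following interpretation of the pathwise quantity.

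\begin{ruled}
\begin{corol}
If $0<\bar N<\infty$ and the transfer entropy per jump $j=T/\bar N$ is positive and finite, there is a link with
\begin{equation}
\frac{\E|L-\cT|}{T}\le\frac{2\ln(1+j)+5}{j}+\frac1T .
\end{equation}
\end{corol}
\end{ruled}

The right-hand side is small for long records of highly informative spikes. This is the regime of the sparse-firing example of \cite{spl}, in which $j$ grows as the source rate falls.

\section{Application to diffusions}
\label{sec:diff}

Let $W$ and $B$ be independent Wiener processes in $\mathbb R^p$ and $\mathbb R^q$, and let $k\in L^2[0,\tau]$. We consider
\begin{align}
X_t&=x_0+\int_0^tf(X_s,Y_s)\,ds+W_t,\nonumber\\
Y_t&=y_0+\int_0^tg(X_s,Y_s)\,ds+Z_t,\qquad Z_t=\int_0^tk(t-u)\,dB_u ,
\label{eq:model}
\end{align}
where $f$ and $g$ have bounded continuous first derivatives. Feedback is allowed, and $S=B$. The kernel $k$ sets the roughness of the source, with $k\equiv1$ giving a Markov diffusion. The transfer entropy is always finite, being given by \cite{kadota}
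\begin{equation}
T=\frac12\,\E\int_0^\tau\big|f(X_t,Y_t)-\E[f(X_t,Y_t)\,|\,X^t]\big|^2dt .
\end{equation}
We call the coupling \emph{nondegenerate} if $\E\int_0^\tau|\partial_yf(X_t,Y_t)|\,dt>0$. The cost is governed by
\begin{equation}
\cR(d)=\int_0^\tau\frac{k(r)^2}{r+d}\,dr .
\end{equation}

\begin{ruled}
\begin{prop}
\label{prop:diff}
For the system (\ref{eq:model}) there is a constant $c_1$ such that, for all $d\ge0$,
\begin{equation}
C_1(d)\le c_1\big(1+\sqrt{\cR(d)}\big).
\label{eq:upper}
\end{equation}
If the coupling is nondegenerate, and $k$ is nonnegative and monotone near $0$, there are also constants $c_2,c_3>0$ such that, for all $d\ge0$,
\begin{equation}
C_1(d)\ge c_2\sqrt{\cR(d)}-c_3 .
\label{eq:lowerdiff}
\end{equation}
Under these two assumptions, therefore,
\begin{equation}
\lim_{n\to\infty}\frac{C_n}{n}=
\begin{cases}
T,&\int_0^\tau k(r)^2\,dr/r<\infty,\\
\infty,&\text{otherwise.}
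\end{cases}
\label{eq:criterion}
\end{equation}
\end{prop}
\end{ruled}

The constants depend on the system and on $\tau$. The two bounds are proved in Appendices~\ref{app:upper} and \ref{app:lower}, and Eq.~(\ref{eq:criterion}) then follows from Proposition~\ref{prop:main}. For $k\equiv1$ the law of $(X,Y)$ is equivalent to Wiener measure, so the coupling is nondegenerate unless $\partial_yf$ vanishes identically.

\begin{ruled}
\begin{corol}
\label{cor:markov}
Let $k\equiv1$ in Eq.~(\ref{eq:model}), and suppose that $f$ depends on $y$. Then $T<\infty$, but $C_n=\infty$ for every $n$. As $d\to0$, the cost $C_1(d)$ lies between two positive multiples of $\sqrt{\ln(1/d)}$.
\end{corol}
\end{ruled}

The upper bound comes from letting the decoder follow a provisional path, drawn using a forecast of the source. The encoder updates the forecast gradually and occasionally redraws the future of the path. The number of interventions is controlled by the length of the curve that the forecast traces in $L^2[0,\tau]$, and this length can be made of order $\sqrt{\cR(d)}$.

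For the lower bound, observe that the target can respond to fresh source noise only where the codebook branches. A Markov source demands a response of the same total size on each of the roughly $\ln(1/d)$ time scales above the latency. A link of cost $H$ has effectively $O(H)$ branchings, and $O(H)$ nats to divide among the scales. The response on one scale is at most the geometric mean of the number of branchings and that scale's share. This forces $H^2\gtrsim\ln(1/d)$.

\section{Examples}
\label{sec:examples}

\subsection{Rough and smooth sources}

Linearly coupled Ornstein--Uhlenbeck processes, with $f=-x+y$, $g=-y$ and $k\equiv1$, fall under Corollary~\ref{cor:markov} and have infinite cost. If the white noise driving the source is passed through a low-pass filter with any time constant $\theta>0$, then $k(r)=1-e^{-r/\theta}$. The cost becomes finite and $C_n/n\to T$.

The transition is visible for fractional noise, $k(r)=r^{\alpha-1/2}$ with Hurst index $\alpha>0$. For any nondegenerate coupling, as $d\to0$,
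\begin{equation}
1+C_1(d)\asymp
\begin{cases}
d^{\,\alpha-1/2},&\alpha<1/2,\\
\sqrt{\ln(1/d)},&\alpha=1/2,\\
1,&\alpha>1/2 .
\end{cases}
\end{equation}
Markov diffusions lie exactly at the threshold.

\subsection{A weakly modulated neuron}

For a single copy, the cost cannot be bounded by any function of $T$ alone, even for spike trains. Let $\tau$ be an integer and $0<\epsilon<1$. At each integer time $j<\tau$ the source reveals an independent fair sign $\beta_j$, and the target then fires as a Poisson process of rate $1+\epsilon\beta_j$ until time $j+1$. Comparison with the unit-rate Poisson process gives $T\le\epsilon^2\tau$.

Let $\xi_j=1$ if this interval contains a spike, and $\xi_j=-1$ otherwise. Then $\E[\xi_j\beta_j]=2e^{-1}\sinh\epsilon$. Lemma~\ref{lem:response} of Appendix~\ref{app:lower} applies, since almost surely no spike occurs at an integer time. With the Cauchy--Schwarz inequality it gives $\sum_j\E[\xi_j\beta_j]\le2C_1$, and hence $C_1\ge\epsilon\tau/e$. Taking $\epsilon=\tau^{-1/2}$, we have $T\le1$ and $C_1\ge\sqrt\tau/e$. By Proposition~\ref{prop:jump} this gap disappears, per copy, in a large population.

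\section{Conclusion}

The continuous time transfer entropy of \cite{spl} is the communication per copy needed to reproduce a coupling in real time across a large population, whenever a finite amount suffices. For jump processes with finite mean activity this interpretation always holds. For the diffusive systems of Proposition~\ref{prop:diff} it holds precisely when the source is sufficiently smoother than a Wiener process, and it fails for Markov pairs.

These statements concern exact reproduction, full histories and unlimited shared randomness. The divergence for diffusions is also slow, and any positive latency removes it. We have not determined the constant in the $\sqrt{\ln(1/d)}$ law, nor whether Eq.~(\ref{eq:criterion}) holds for kernels that oscillate near the origin.

\appendix

\section{From scripts to links}
\label{app:script}

We use the strong functional representation lemma of Li and El Gamal \cite{lielgamal}. For standard Borel variables with $I=I(R;S)<\infty$, there are a variable $V$ independent of $S$ and a function $F$ such that $(F(V,S),S)$ has the law of $(R,S)$. Moreover $F(V,S)$ is discrete given $V$, and $H(F(V,S)|V)\le I+\log_2(1+I)+4$ in bits. In nats this implies
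\begin{equation}
H(F(V,S)|V)\le I+\ln(1+I)+3.2 .
\label{eq:sfrl}
\end{equation}
Their construction is measurable in the joint law, with $V$ a Poisson process carrying uniform marks, and so may be applied conditionally. We first make its overhead proportional to the probability of a nonblank message. The integral $\int\Gamma\ln(1/\Gamma)$ below is a form of the channel simulation divergence of Goc and Flamich \cite{goc}, who prove a bound of the same kind for it. We write $h_2$ for the binary entropy.

\begin{lemma}
\label{lem:one}
If $N=\PP(R\ne*)$, the right-hand side of Eq.~(\ref{eq:sfrl}) may be replaced by $\Psi(I,N)$.
\end{lemma}

\begin{proof}
Assume $N>0$. Put $r=\PP(R\ne*|S)$, and generate the indicator of a nonblank message as $\Phi=1\{V_1<r\}$, with $V_1$ uniform on $[0,1]$. Let $D=\E[r\ln(r/N)]$. By Jensen's inequality,
\[
I(\Phi;S)=D+\E\Big[(1-r)\ln\frac{1-r}{1-N}\Big]\ge D .
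\]
With $\Gamma(v)=\PP(r>v)$, we have
\[
H(\Phi|V_1)=\int_0^1h_2(\Gamma(v))\,dv\le N+\int_0^1\Gamma\ln\frac1\Gamma\,dv=N+N\,\mathsf h(w).
\]
Here $\mathsf h$ is differential entropy and $w$ has density $z\mapsto\Gamma(Nz)$ on $(0,\infty)$. Direct integration gives $\E\ln w=D/N-1$. The density is at most one, so $\E(\ln w)_-\le1$ and $\E|\ln w|\le1+D/N$. Since the Laplace law maximizes entropy at a given mean absolute value,
\[
\mathsf h(w)=\E\ln w+\mathsf h(\ln w)\le\frac DN-1+\ln\Big[2e\Big(1+\frac DN\Big)\Big].
\]
Thus $H(\Phi|V_1)\le I(\Phi;S)+N[\ln(1+I/N)+1.7]$.

On $\{\Phi=1\}$, generate $R$ by Eq.~(\ref{eq:sfrl}) with independent randomness. This adds at most $N[I'+\ln(1+I')+3.2]$, where $I'=I(R;S|\Phi=1)$. The chain rule $I=I(\Phi;S)+NI'$ completes the proof.
\end{proof}

Call $U$ a \emph{$\pi$-link} if it satisfies Definition~\ref{def:link} with (iii) required only for $t\in\pi$. The next lemma uses the fact, familiar from causal transport \cite{lassalle}, that causality is preserved by weak limits when the law of the source is fixed.

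\begin{lemma}
\label{lem:compact}
Let $\pi_m$ be increasing grids with dense union $\Pi$. If there is a $\pi_m$-link of cost at most $H<\infty$ for each $m$, then there is a link of cost at most $H$.
\end{lemma}

\begin{proof}
Embed the state space in $[0,1]$ by a Borel injection. Evaluation on $\Pi$ then identifies path space with a Borel subset of the compact space $\mathsf K=[0,1]^\Pi$. Let $\mathsf B=\{p\in L^2(\PP_S):0\le p\le1\}$, which is compact and metrizable in the weak topology.

In each $\pi_m$-link we may replace $U$ by the sequence $(x_i,p_i)_{i\ge1}$, where $p_i=\PP(X=x_i|U,S=\cdot)$. Order the sequence by decreasing $\bar p_i=\langle p_i,1\rangle$, padding with zero weights if necessary. The laws of these sequences on the compact space $(\mathsf K\times\mathsf B)^{\mathbb N}$ converge along a subsequence. Let $U$ have the limit law and be independent of $S$. Since $\bar p_i\le1/i$,
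\begin{equation}
\E\sum_{i>M}\bar p_i\le\frac{H}{\ln M}
\label{eq:tail}
\end{equation}
for every $m$ and $M\ge2$. By lower semicontinuity, this bound and the bound $\E\sum_i\bar p_i\ln(1/\bar p_i)\le H$ hold in the limit. So does the closed condition $\sum_ip_i\le1$.

For $\phi\in C(\mathsf K)$ and bounded $\psi(S)$, set $A_{\phi,\psi}=\sum_i\phi(x_i)\langle p_i,\psi\rangle$. Its partial sums are continuous, so Eq.~(\ref{eq:tail}) shows that $\E A_{\phi,\psi}$ and $\E|A_{\phi,\psi}|$ pass to the limit. Taking $\phi=\psi=1$ gives $\sum_ip_i=1$ almost surely. We may therefore choose $X=x_i$ with probability $p_i(S)$. Convergence of $\E A_{\phi,\psi}$ shows that $(X,S)$ has the required law. Some of the $x_i$ may coincide, which only lowers the entropy.

Finally let $t\in\Pi$. If $\phi$ depends only on coordinates up to $t$, and $\E[\psi|\cS_t]=0$, then $A_{\phi,\psi}=0$ almost surely for large $m$, and hence in the limit. Using countable dense families of such $\phi$ and $\psi$, we find that almost surely each sum $\sum_{l:\,x_l^t=x_i^t}p_l$ is orthogonal to all such $\psi$. It is thus $\cS_t$-measurable, which is (iii) on $\Pi$.
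\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:script}]
Fix a script on a grid $\pi$. By (a), the conditional law of $R_i$ given $S$ and the earlier messages $R_{<i}$ depends on $S$ only through $\cS_{t_i}$. Generate the messages in turn by Lemma~\ref{lem:one}, applied conditionally on $R_{<i}$, with a variable generating $\cS_{t_i}$ as the source and with fresh randomness $V_i$. By (b), $U=(V_i)_i$ is a $\pi$-link. Concavity and homogeneity of $\Psi$, with the chain rule, give
\[
H(X|U)\le\sum_iH(R_i|V_i,R_{<i})\le\sum_i\Psi\big(I(R_i;S|R_{<i}),\PP(R_i\ne*)\big)\le\Psi(I,N).
\]
Now refine the grid and apply Lemma~\ref{lem:compact}.
\end{proof}

\section{Proof of the dichotomy}
\label{app:main}

A link for $n$ copies becomes a link for the first copy, of no greater cost, when the other sources are appended to $U$. Hence $C_n\ge C_1$. Also $C_n\ge nT$ by Proposition~\ref{prop:lower}. It remains to prove that $\limsup C_n/n\le T$ when $C_1<\infty$. The completed product of independent right-continuous filtrations is right-continuous, so Proposition~\ref{prop:script} is available for $n$ copies.

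Call a link \emph{deterministic} if, for almost every value of $U$, the path $X^t$ is an $\cS_t$-measurable function of $S$ for every $t$.

\begin{lemma}
\label{lem:det}
Every link can be replaced by a deterministic link of no greater cost.
\end{lemma}

\begin{proof}
Fix $U$. Any two of the classes $\{x_l:x_l^t=x_i^t\}$ are nested or disjoint. The paths can therefore be linearly ordered so that every class is an interval. To do so, insert them one at a time, placing $x_i$ immediately after the last of the earlier paths that agree with it longest, or at the end if none agrees with it at time $0$.

Assign to $x_i$ the subinterval of $[0,1]$ of length $p_i(S)=\PP(X=x_i|U,S)$ that starts at the total weight of its predecessors. Select $X$ by a uniform variable, which we append to $U$. Each class at time $t$ occupies, up to a null set, an interval whose endpoints are sums of weights of classes at time $t$. These are $\cS_t$-measurable by (iii). Conditioning on more randomness cannot increase the entropy.
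\end{proof}

Fix a deterministic link with $\E[L]<\infty$, and order its paths by decreasing probability given $U$. The index $\iota$ of $X$ then satisfies $\iota\le e^L$. We shall guess the target a short time ahead on a coarse grid, and correct it on the rare occasions when a guess is wrong. Proposing a whole path and repairing its first disagreement is an idea from interactive compression \cite{barak}.

\subsection*{Guesses}

Since $L^2(\PP_S)$ is separable, $\cS_{t-}\ne\cS_t$ for only countably many $t$. Choose increasing grids $\pi_\ell$ whose union is dense and contains all these times. If $t^{(\ell)}$ is the last point of $\pi_\ell$ not exceeding $t$, then $\cS_{t^{(\ell)}}$ increases to $\cS_t$ for every $t$.

Fix $M$ and $\ell$. The points $s_j$ of $\pi_\ell$ divide $[0,\tau]$ into blocks $[s_j,s_{j+1})$ and a final block $\{\tau\}$. Put $q_l(t)=\PP(X=x_l|U,\cS_t)$. The \emph{guess} at time $s_j$ is the first of $x_1,\dots,x_M$ that maximizes $q_l(s_j)$. If all these probabilities vanish we repeat the previous guess, or take $x_1$ when $j=0$. A guess is \emph{right} if it agrees with $X$ up to the end of its block. Let $\cA$ be the event that every guess is right. We claim that
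\begin{equation}
1_{\cA}\to1\{\iota\le M\}\quad\text{almost surely as }\ell\to\infty .
\label{eq:guess}
\end{equation}

If $\iota>M$ the final guess is wrong. Otherwise fix $U$ and work on $\{X=x_i\}$, with $i\le M$. For $l\le M$ different from $i$, let $\theta=\inf\{t:x_l(t)\ne x_i(t)\}$. As $q_i(s_j)>0$, the path $x_l$ can be guessed at $s_j$ only if $q_l(s_j)>0$. Since the link is deterministic, $x_l$ must then agree with $X$ on $[0,s_j]$. It can thus be a wrong guess only when $s_j=\theta^{(\ell)}$.

Now $q_l(t)=0$ for $t>\theta$ and for $t=\tau$, so $q_l(\theta)=0$ by right continuity of the filtration. Martingale convergence gives $q_l(\theta^{(\ell)})\to0$, whereas $q_i(\theta^{(\ell)})\to q_i(\theta)>0$. For large $\ell$, therefore, $x_l$ is never a wrong guess. There are finitely many $l$, which proves Eq.~(\ref{eq:guess}).

Define
\[
\epsilon=\E\big[(1+L+\ln(M+1))\,1_{\cA^c}\big].
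\]
By Eq.~(\ref{eq:guess}) and $\iota\le e^L$, its limit as $\ell\to\infty$ is at most $\E[(1+2L)1\{\iota>M\}]$. We can thus choose $M$, and then $\ell$, to make $\epsilon<1/2$ as small as we please.

\subsection*{The script}

Let $\pi$ be any grid containing $\pi_\ell$. At each time $t\in\pi$ we send the following.
\begin{enumerate}
\item If $t=s_j$, send the guess, truncated at the end of its block, provided that all earlier guesses were right. If one was wrong, send a blank.
\item If the last path sent is defined on $[0,t]$ and agrees with $X$ there, send a blank. Otherwise send a \emph{correction}: a complete path drawn, with fresh randomness, from the law of $X$ given $(U,X^t)$.
\end{enumerate}
These messages use only $U$, $\cS_t$ and independent randomness, and they determine $X^t$. They therefore form a script $R$. On $\cA$ there are no corrections, and $R$ is a function of $X$.

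No guess is sent after the first correction. From then on, by induction and conditionally on $(U,S)$, the path held at a grid time $t$ is distributed according to the law of $X$ given $(U,X^t)$. Write $P_t$ for the probability, given $U$, of the realized $X^t$. A correction is needed at the next grid time $t'$ with conditional probability
\[
1-P_{t'}/P_t\le\ln(P_t/P_{t'}).
\]
These bounds sum to at most $L$. The mean number of corrections is thus at most $\E[(1+L)1_{\cA^c}]\le\epsilon$.

To bound the information, let $l_*\in\{0,\dots,M\}$ be the index of the path used in the first wrong guess, with $l_*=0$ on $\cA$. That guess agrees with $X$ before its own block, so its block is determined by $(U,X,l_*)$. The whole script is therefore generated from $(U,X,l_*)$ and independent randomness. Hence
\begin{align*}
I(R;S)&\le I(X;S)+H(1_\cA)+\PP(\cA^c)\,I(R;S|X,\cA^c)\\
&\le T+H(1_\cA)+\PP(\cA^c)\big[I(U;S|\cA^c)+H(X|U,\cA^c)+\ln(M+1)\big].
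\end{align*}
Independence of $U$ and $S$ gives $\PP(\cA^c)I(U;S|\cA^c)\le I(U;S|1_\cA)\le H(1_\cA)$. Gibbs' inequality gives $\PP(\cA^c)H(X|U,\cA^c)\le\E[L1_{\cA^c}]$. Therefore
\[
I(R;S)\le T+\epsilon+2h_2(\epsilon),
\]
whatever the grid $\pi$.

\subsection*{Many copies}

Run independent versions of this script for the $n$ copies. At each point of $\pi_\ell$, bundle the $n$ messages of the first kind into one message. Leave the corrections as separate messages. The combined script has information $nI(R;S)$ and at most $|\pi_\ell|+n\epsilon$ nonblank messages in the mean. Proposition~\ref{prop:script} gives
\[
\frac{C_n}{n}\le\Psi\Big(T+\epsilon+2h_2(\epsilon),\ \epsilon+\frac{|\pi_\ell|}{n}\Big).
\]
Letting $n\to\infty$ and then $\epsilon\to0$ proves Proposition~\ref{prop:main}.

\section{Construction of links for diffusions}
\label{app:upper}

We prove Eq.~(\ref{eq:upper}), assuming $\cR(d)<\infty$. Here $\|\cdot\|$ is the $L^2$ norm in time, $\|\cdot\|_2$ is the root mean square, and $c$ denotes constants independent of $d$ and of the grid.

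\subsection*{Forecasts}

For $0\le u<t\le\tau$ and $s\in[0,\tau]$, set
\begin{equation}
\gamma_s(t,u)=\min\Big\{1,\frac{(s+d-u)_+}{t+d-u}\Big\},\qquad
Z^{(s)}_t=\int_0^t\gamma_s(t,u)\,k(t-u)\,dB_u .
\end{equation}
The forecast $Z^{(s)}$ is $\cS_{s+d}$-measurable and equals $Z$ on $[0,s]$. The derivative $\partial_s\gamma_s(t,u)$ is $1/(t-u+d)$ when $u-d<s<t$, and vanishes otherwise. For fixed $s$ and $r=t-u$, this condition confines $t$ to an interval of length $r+d$. Thus
\[
\iint k(t-u)^2\,(\partial_s\gamma_s)^2\,du\,dt\le\cR(d).
\]
The It\^o isometry and the Cauchy--Schwarz inequality now give
\begin{equation}
\E\|Z^{(s)}-Z^{(s')}\|^2\le q\,(s-s')^2\,\cR(d).
\label{eq:length}
\end{equation}

For a continuous path $x$ and a square-integrable $z$, let $Y[x,z]$ solve the second line of Eq.~(\ref{eq:model}) with $(X,Z)=(x,z)$. Put $f_t[x,z]=f(x_t,Y_t[x,z])$. Gronwall's inequality yields
\begin{equation}
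\|f[x,z]-f[x,z']\|\le c\,\|z-z'\| .
\label{eq:lip}
\end{equation}
Since $\|f[x,z]\|$ is finite for every $x$, Girsanov's theorem \cite[Ch.~7]{liptser} shows that the target driven by $Z=z$ has density
\begin{equation}
\Lambda_z(x)=\exp\Big(\int_0^\tau f_t[x,z]\cdot dx_t-\tfrac12\|f[x,z]\|^2\Big)
\label{eq:girsanov}
\end{equation}
with respect to Wiener measure started at $x_0$. Its marginal on $[0,t]$ depends only on $z$ on $[0,t]$. By Eq.~(\ref{eq:lip}), the relative entropy satisfies
\begin{equation}
D(\Lambda_z\,\|\,\Lambda_{z'})\le c\,\|z-z'\|^2 .
\label{eq:kl}
\end{equation}

\subsection*{Revisions}

Fix a grid $0=t_0<\dots<t_m=\tau$. We maintain a complete provisional path which, after time $t_i$, has density $\Lambda_{Z^{(t_i)}}$ given $B$. It is changed as seldom as possible, in the manner of lazy resampling in online learning \cite{geulen}. That diffusions with different drifts can be made to coincide for a positive time is also the basis of the couplings in \cite{ernst}.

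At time $0$ we send a sample from $\Lambda_{Z^{(0)}}$. At time $t_i$, write $\lambda$ and $\lambda'$ for the old and new densities. They have a common marginal density $\lambda_-$ on $[0,t_{i-1}]$. Put
\[
r=(1-\lambda'/\lambda)_+,\qquad r'=(1-\lambda/\lambda')_+,
\]
evaluated at the old and the new path respectively. With probability $1-r$ we keep the path and send a blank. Otherwise we keep it on $[0,t_{i-1}]$, redraw its continuation, and send the result. The new continuation has density $(\lambda'-\lambda)_+/(\lambda_-v)$ with respect to the Wiener continuation, where $v$ is the normalizing factor.

Given $B$ and the path up to $t_{i-1}$, this is the maximal coupling of the two continuations. The new path therefore has density $\lambda'$. Given $B$ and the new path, a revision has occurred with probability $r'$, and $v$ is the mean of $r'$ given $B$ and the path up to $t_{i-1}$. The final path has density $\Lambda_Z$, so we may take it to be $X$. Its restriction to $[0,t_i]$ is never changed after time $t_i$. The messages thus form a script for the filtration $\cS_{t+d}$.

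We have $(1-z)_+^2\le2(z-1-\ln z)$ for $z>0$. With Eqs.~(\ref{eq:kl}) and (\ref{eq:length}) this gives
\begin{equation}
\|r\|_2+\|r'\|_2\le c\,(t_i-t_{i-1})\sqrt{\cR(d)} .
\label{eq:rbound}
\end{equation}
The mean number of nonblank messages is therefore at most $1+c\tau\sqrt{\cR(d)}$.

It remains to bound their information. For any $\rho\ge0$ with mean $\bar\rho$, Jensen's inequality gives
\begin{equation}
\E[\rho\ln(\rho/\bar\rho)]\le2\bar\rho\ln(\|\rho\|_2/\bar\rho)\le\|\rho\|_2 .
\label{eq:ent}
\end{equation}
The indicator of a revision consequently has mutual information at most $\E[r\ln(r/\bar r)]+\bar r\le2\|r\|_2$ with $B$ and the earlier messages together. The conditional information in the content of the revision is at most its mean relative entropy from the Wiener continuation, which is
\[
\E\Big[r'\ln\frac{\lambda'}{\lambda_-}\Big]+\E\Big[r'\ln\frac{r'}{v}\Big]
\le\|r'\|_2\Big(\Big\|\ln\frac{\lambda'}{\lambda_-}\Big\|_2+1\Big).
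\]
Here we applied Eq.~(\ref{eq:ent}) conditionally.

Under $\lambda'$, we have $\ln(\lambda'/\lambda_-)=\int f\cdot dW+\frac12\int|f|^2dt$, with integrals over $[t_{i-1},\tau]$ and $W$ a Wiener process. Gronwall's inequality bounds $\|f\|$ by $c(1+\sup|W|+\|Z^{(t_i)}\|)$. This has uniformly bounded moments of every order, because $0\le\gamma\le1$. Hence $\|\ln(\lambda'/\lambda_-)\|_2\le c$. The same estimate shows that the initial message has information at most $c$.

The chain rule and Eq.~(\ref{eq:rbound}) now give $I(R;B)\le c(1+\sqrt{\cR(d)})$ on every grid. Proposition~\ref{prop:script} yields Eq.~(\ref{eq:upper}).

\section{Lower bound for diffusions}
\label{app:lower}

By Lemma~\ref{lem:det} we need only consider a deterministic link, at latency $d$, of finite cost $H$. Write $H_t=H(X^t|U)$, which is nondecreasing with $H_\tau=H$. The first step in the next proof is the argument behind the level-one inequality of Boolean analysis \cite{odonnell}.

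\begin{lemma}
\label{lem:response}
Let $(\beta_J)$ be a finite family of random variables such that, for all real $(m_J)$,
\[
\E\Big[\exp\Big(\sum_Jm_J\beta_J\Big)\,\Big|\,U\Big]\le\exp\Big(\frac12\sum_Jm_J^2\Big).
\]
Let $s_J\le e_J$. Suppose that $\E[\beta_J|U,X^{s_J}]=0$, and that $\xi_J\in\{-1,1\}$ is a function of $X^{e_J}$. Then there are $\mu_J\ge0$ with
\begin{equation}
\sum_J\mu_J\le2H,\qquad\big(\E[\xi_J\beta_J]\big)^2\le2\mu_J\,(H_{e_J}-H_{s_J}).
\end{equation}
\end{lemma}

\begin{proof}
Let $m_J=\E[\beta_J|U,X]$ and $\mu_J=\E[m_J^2]$. Fix $U$ and a path of conditional probability $e^{-L}$, and use the values of $m_J$ on that path as coefficients. Restricting the expectation to that path and applying Jensen's inequality gives
\[
e^{-L}\exp\Big(\sum_Jm_J^2\Big)\le\exp\Big(\frac12\sum_Jm_J^2\Big).
\]
Hence $\sum_Jm_J^2\le2L$, which proves the first claim.

Let $\hat\xi_J=\E[\xi_J|U,X^{s_J}]$. Then $\E[\xi_J\beta_J]=\E[(\xi_J-\hat\xi_J)m_J]$. Let $\tilde X$ be an independent copy of $X$ given $(U,X^{s_J})$, and let $P_t$ again be the probability of the realized $X^t$ given $U$. We have
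\[
\E(\xi_J-\hat\xi_J)^2\le2\,\PP(\tilde X^{e_J}\ne X^{e_J})=2\,\E[1-P_{e_J}/P_{s_J}]\le2(H_{e_J}-H_{s_J}).
\]
The second claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection*{Test functions}

Relabel the coordinates so that $\kappa_t=\partial_{y_1}f_1(X_t,Y_t)$ satisfies $\int_0^\tau\E|\kappa_t|\,dt>0$. Consider the dyadic intervals $J=[t_J,t_J+\delta]$ of $[0,\tau]$ with $t_J\ge d$. Let $h_J$ be the Haar function, equal to $\delta^{-1/2}$ on the first half of $J$ and $-\delta^{-1/2}$ on the second. Put
\[
\varphi_J(t)=1_J(t)\int_{t_J}^tk(t-u)\,h_J(u)\,du .
\]
The norm $a_\delta=\|\varphi_J\|$ depends only on $\delta$. We discard any scale with $a_\delta=0$. With the convention $\sgn0=1$, define
\begin{equation}
w_J=\sgn\kappa_{t_J-d},\qquad\beta_J=w_J\int h_J\,dB_1,\qquad\xi_J=\sgn\int\varphi_J\,dX_1 ,
\end{equation}
and take $s_J=t_J-d$ and $e_J=t_J+\delta$.

Given $U$, the process $B$ is a Wiener process, and both $X^{s_J}$ and $w_J$ are $\cS_{t_J}$-measurable. Hence $\E[\beta_J|U,X^{s_J}]=0$. Moreover $\sum_Jm_J\beta_J$ is the stochastic integral of the predictable process $\sum_Jm_Jw_Jh_J$. The Haar functions are orthonormal, so this process has squared norm $\sum_Jm_J^2$ on every realization. The hypotheses of Lemma~\ref{lem:response} therefore hold for any finite collection of scales taken together.

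\subsection*{The response on one scale}

We claim that, uniformly in $J$ as $\delta,d\to0$,
\begin{equation}
\E[\xi_J\beta_J]=a_\delta\Big(\sqrt{2/\pi}\;\E|\kappa_{t_J-d}|+o(1)\Big).
\label{eq:response}
\end{equation}
This is a statement about the law of $(X,B)$ alone. That law has density $\Lambda_Z(X)$, from Eq.~(\ref{eq:girsanov}), with respect to a product of Wiener measures.

Shift $B_1$ by $\epsilon\int_0^\cdot h_J$ while holding $X$ fixed. This changes neither $\xi_J$ nor $w_J$. It multiplies the density by the stochastic exponential of $\int(f^\epsilon-f)\cdot dW$, where $f^\epsilon$ is the shifted drift. By Eq.~(\ref{eq:lip}), $\|f^\epsilon-f\|/|\epsilon|$ is bounded by a deterministic constant. The quotient $(f^\epsilon-f)/\epsilon$ converges in $L^2$ to a process $\dot f$ that vanishes before $t_J$. On $J$ it satisfies
\[
\dot f_t=\partial_yf(X_t,Y_t)\,\dot Y_t,\qquad
\dot Y_t=\varphi_J(t)\,\mathbf e_1+\int_{t_J}^t\partial_yg(X_s,Y_s)\,\dot Y_s\,ds .
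\]
The deterministic bound makes the stochastic exponential differentiable in mean square at $\epsilon=0$. Differentiating the Cameron--Martin formula gives
\[
\E[\xi_J\beta_J]=\E\Big[\xi_Jw_J\int_J\dot f_t\cdot dW_t\Big],
\]
since the integral over later times has conditional mean zero.

By Gronwall's inequality, $\dot Y$ differs from $\varphi_J\mathbf e_1$ by at most $c\delta a_\delta$ in $L^2(J)$. The bounded process $\partial_yf(X_t,Y_t)$ is uniformly continuous in mean square, because $(X,Y)$ is continuous in probability. We may thus replace $\dot f_t$ by $\varphi_J(t)\,\partial_{y_1}f(X_{t_J-d},Y_{t_J-d})$ with an error $o(a_\delta)$.

Next, $a_\delta^{-1}\int\varphi_J\,dX_1$ differs from the standard normal variable $\mathcal N=a_\delta^{-1}\int\varphi_J\,dW_1$ by at most $\|f1_J\|$, which has mean square $O(\delta)$. We may thus replace $\xi_J$ by $\sgn\mathcal N$ with a further error $o(a_\delta)$. The increments of $W$ on $J$ are independent of the past, and the other coordinates of $W$ are independent of $\mathcal N$. What remains is $a_\delta\,\E|\mathcal N|\,\E|\kappa_{t_J-d}|$, which proves Eq.~(\ref{eq:response}).

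\subsection*{Summation over scales}

Summing Eq.~(\ref{eq:response}) over one scale produces a Riemann sum for $\int_0^\tau\E|\kappa_t|\,dt$. Hence there are a dyadic length $\delta_0$ and a constant $c_0>0$, both independent of the link, such that
\[
\sum_{|J|=\delta}\E[\xi_J\beta_J]\ge c_0\,a_\delta/\delta\qquad\text{whenever }\delta,d\le\delta_0 .
\]
The intervals $[s_J,e_J]$ of one scale split into at most $2+d/\delta$ nonoverlapping families. Their increments of $H_t$ therefore sum to at most $(2+d/\delta)H$. Lemma~\ref{lem:response} and the Cauchy--Schwarz inequality give
\[
\frac{c_0^2a_\delta^2}{\delta^2}\le4H\,\frac{\delta+d}{\delta}\sum_{|J|=\delta}\mu_J .
\]
Summing over finitely many scales, and then letting their number grow, we obtain
\begin{equation}
\sum_{\delta\le\delta_0}\frac{a_\delta^2}{\delta(\delta+d)}\le\frac{8H^2}{c_0^2}.
\label{eq:scales}
\end{equation}

Decrease $\delta_0$ so that $k$ is nonnegative and monotone on $(0,\delta_0]$, and put $K(t)=\int_0^tk$. On the first half of $J$ we have $\varphi_J(t)=\delta^{-1/2}K(t-t_J)$, so $a_\delta^2\ge K(\delta/4)^2/4$. If $k$ is nonincreasing, then $K(\delta/4)\ge\delta k(r)/4$ for $r\in[\delta/4,\delta/2]$. If $k$ is nondecreasing, then $K(\delta/4)\ge\delta k(r)/8$ for $r\in[\delta/16,\delta/8]$.

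In either case, each term of Eq.~(\ref{eq:scales}) is at least a fixed multiple of $\int k(r)^2\,dr/(r+d)$ over the corresponding range. These ranges cover $(0,\delta_0/8]$, and the rest of $\cR(d)$ is at most $8\|k\|^2/\delta_0$. Thus $\cR(d)\le c\,(1+H^2)$ for $d\le\delta_0$. For $d>\delta_0$ we have $\cR(d)\le\|k\|^2/\delta_0$ directly. This proves Eq.~(\ref{eq:lowerdiff}). In particular, no link of finite cost exists at zero latency when $\cR(0)=\infty$.

\end{document}
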